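# NECESSARY AND SUFFICIENT CONDITIONS FOR UNCERTAINTY TO RESTRAIN CAPACITY EXPANSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Venezia showed that, with linear operating costs and a predetermined order of projects, a riskier demand raises the critical value at which maximal capacity is installed. We determine exactly when every increase in risk restrains expansion at all levels of capacity. Demand is modulated by a finite Markov chain, and the order of the finitely many projects may be predetermined or free. We assume smooth and possibly nonlinear cost functions, no two of which differ by a constant near zero demand, savings from expansion that increase without bound with the demand, and subadditive installation costs.*

*At a given discount factor, the property holds if and only if the problem separates into single-project problems whose savings are concave on an explicit range. For it to hold at all discount factors we give a necessary and sufficient condition on the cost data alone. For linear costs the answer can be read from a lower envelope. Concavity of the cost functions is not sufficient.*

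Keywords: capacity expansion; sequencing; increasing risk; comparative statics.

## 1. INTRODUCTION

In this paper we ask for which systems of capacity expansion projects a riskier demand always leads the planner to wait for higher demands before building.

The effect of risk on expansion was first studied by Manne [1961]. Our starting point is Proposition 3.1 of Venezia [1982]. For linear operating costs and a predetermined order, it states that an increase in risk in the sense of Rothschild and Stiglitz [1970] lowers expected costs and raises the critical value for *maximal* capacity. It does not cover the other critical values or a free order of projects.

Later work gives sufficient conditions and solutions of particular models. Bernanke [1983] explained why risk discourages an irreversible commitment. Pindyck [1988] treated capacity as a family of options on marginal units, and Dixit [1995] showed how units are pooled under scale economies when the shock is a geometric Brownian motion. Guo and Tomecek [2008] and Riedel and Su [2011] treat general processes with concave returns to capacity and proportional installation costs. Savings from joint installation are studied in diffusion models by Kort, Murto and Pawlina [2010] and by Bensoussan and Chevalier-Roignant [2019]. Light [2021] gives sufficient conditions for comparative statics in general decision processes.

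That a problem made of separate options with concave savings responds to risk in the expected direction is thus familiar, and we claim no novelty for that argument. Our main contribution is the converse: under the assumptions of Section 2, *no other system* always responds in this way. We know of no earlier necessary and sufficient condition for this problem. Two devices in the proofs are borrowed. Lemma 3.2 adapts the argument for equivalent experiments that goes back to Blackwell [1953], and (4.1) is a form of the diffidence theorem of Gollier and Kimball [2018].

In Section 2 we describe the model. In Section 3 we prove the characterization at a given discount factor. In Section 4 we turn it into conditions on the cost data. Section 5 contains examples, one of which shows that Venezia's extension of his result to concave costs fails for the critical values. Three technical lemmas are proved in the appendix.

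## 2. THE MODEL

The possible configurations of the system form a finite partially ordered set $P$, with least element $0$ and greatest element $N\neq0$. For a predetermined order, $P=\{0,1,\dots,K\}$. For a free order, $P$ consists of the admissible sets of projects, ordered by inclusion. The system starts at $0$. Any other starting point is covered by restricting $P$ to the configurations above it.

In each period the planner observes the state of the economy and the demand $x\ge0$. She moves from the current configuration $A$ to some $B\ge A$ at a cost $M_{AB}$, and then pays $(1-\beta)c_B(x)$. Here $\beta\in(0,1)$ is the discount factor, so $c_B(x)$ is the present cost of meeting the demand $x$ for ever. Varying $\beta$ amounts to varying the length of a period. Throughout the paper we assume:

**(H1)** Each $c_A$ is continuously differentiable on $[0,\infty)$. If $A<B$, then $c_A(0)<c_B(0)$, $c_A'>c_B'$, and $c_A(x)-c_B(x)\to\infty$ as $x\to\infty$.

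**(H2)** $M_{AB}\ge0$, $M_{AA}=0$, and $M_{AC}\le M_{AB}+M_{BC}$ for $A\le B\le C$.

**(H3)** If $A\ne B$, then $c_A-c_B$ is not constant on any interval $[0,\varepsilon]$.

Relative to Venezia's assumptions, we have added the unboundedness in (H1), which is automatic for linear costs, the subadditivity in (H2), and (H3), which is automatic for a predetermined order.

An *environment* consists of a finite Markov chain $(\pi_{il})$ of economic states and a law for the demand $X_t^i$ in state $i$ at time $t$. Given the states, the demands are independent. They have finite means, and $\sup_{i,t}E|c_A(X_t^i)|<\infty$ for all $A$. A second environment, marked by a tilde, is *riskier* if it has the same chain and $Ef(\tilde X_t^i)\ge Ef(X_t^i)$ for all $i,t$ and all convex $f$.

An environment is *simple* if the laws have finite support and do not depend on $t$. Necessity will be proved using the response to risk in simple environments only, and these satisfy Venezia's growth condition.

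For $w\in\mathbb R^P$ put

$$u_B(w,x)=(1-\beta)c_B(x)+\beta w(B),\qquad V^A(w,x)=\min_{B\ge A}\{M_{AB}+u_B(w,x)\},$$

and let $V=(V^A)_{A\in P}$. The minimal expected discounted cost from $A$ is $V^A(w_{it},x)$, where the *continuation vectors* satisfy $w_{it}=\sum_l\pi_{il}E\,V(w_{l,t+1},X^l_{t+1})$.

**DEFINITION:** *Risk restrains expansion at $\beta$ if, for every environment, every riskier one and all $i,t$, the function $V^0(\tilde w_{it},x)-V^0(w_{it},x)$ is nondecreasing in $x$.*

Almost everywhere, $\partial_xV^0$ equals $(1-\beta)c_A'(x)$ for the chosen $A$. The definition therefore says that the configuration chosen under greater risk never has a lower marginal cost. For a predetermined order this means exactly that, for every $m$, the critical demand for choosing capacity at least $m$ does not fall. For a free order it is implied by the requirement that a subset of the projects be chosen under greater risk.

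Let $\mathcal W$ be the set of continuation vectors of simple environments. By taking disjoint unions of environments and adjoining states, one sees that $\mathcal W$ is convex and that $V(w,x)\in\mathcal W$ whenever $w\in\mathcal W$. Gradients and open subsets of $\mathcal W$ are understood relative to its affine hull.

For $A\le B$ define

$$G_{AB}=c_A-c_B-M_{AB},\qquad d_{AB}(w)=M_{AB}+w(B)-w(A),\qquad D_{AB}(w,x)=d_{AB}(V(w,x)).$$

We call $G_{AB}$ the *saving* of the expansion. Note that

$$M_{AB}+u_B-u_A=\beta d_{AB}(w)-(1-\beta)G_{AB}(x).\tag{2.1}$$

Say that $A$ *stays* at $(w,x)$ if $A$ is an optimal choice from $A$. For $w\in\mathcal W$, the following facts are immediate from (H1), (H2) and (2.1).

**(F1)** $D_{AB}\ge0$ and $d_{AB}\ge0$. If $B$ is optimal from $A$, then $D_{AB}=0$ and $B$ stays.

**(F2)** If $A$ stays at $x$, it stays at all smaller demands.

**(F3)** For $x$ near $0$, the only optimal choice from $A$ is $A$. For $x$ large, locally uniformly in $w$, it is $N$.

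In particular, permanent zero demand has the continuation vector $w^0(A)=c_A(0)$.

A chain $0=B_0<\dots<B_n=N$ is *tight* if $M_{0N}=\sum_jM_{B_{j-1}B_j}$. By (H2), $M$ is then additive between any members of the chain. We write $G_j,d_j,D_j$ for the quantities attached to the step $(B_{j-1},B_j)$. Thus $G_{0N}=\sum_j G_j$ and $D_{0N}=\sum_j D_j$.

Fix $w^\infty=V(w^0,x)$ with $x$ so large that $N$ is optimal from every configuration. At $w^\infty$ every $d_{AN}$ vanishes, and so does every $d_j$ of every tight chain.

Now consider a single project with saving $G=G_{AB}$, $A<B$, in isolation. The gain from timing it optimally, over installing it at once, is

$$D^G_{it}(x)=\big(\beta d^G_{it}-(1-\beta)G(x)\big)^+,\qquad d^G_{it}=\sum_l\pi_{il}E\,D^G_{l,t+1}(X^l_{t+1}).\tag{2.2}$$

This recursion is a monotone contraction on bounded arrays $(d_{it})$. Its solution and its iterates from zero lie in $[0,-G(0)]$. It is optimal to install as soon as $D^G=0$. The critical demand is therefore at most the number $\bar x(G)$ defined by

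$$(1-\beta)G(\bar x(G))=-\beta G(0).$$

The system *separates* along a tight chain if $D_{0N}(w_{it},x)=\sum_jD^{G_j}_{it}(x)$ in every environment and for all $i,t,x$. Equivalently, its optimal saving over never expanding is the sum of the optimal savings of the $n$ isolated projects.

## 3. EFFECT OF INCREASED UNCERTAINTY AT A GIVEN DISCOUNT FACTOR

Call $w\in\mathcal W$ *generic* if it has a connected open neighbourhood $U\subset\mathcal W$ carrying $C^1$ functions $0<\chi_1<\dots<\chi_r$ with two properties.

1. On each of the regions into which their graphs cut $U\times[0,\infty)$, the optimal choice from each $A$ is unique and constant.
2. If the choice from $A$ changes from $C$ to $C'$ at $\chi_s$, then $\partial_xV^A$ jumps down there by an amount $\sigma_A^s>0$, and

$$\beta\nabla\big(w(C')-w(C)\big)=\sigma_A^s\nabla\chi_s.\tag{3.1}$$

We put $\sigma_A^s=0$ if the choice does not change. Generic points are dense by Lemma A.1. The *itinerary* of a generic point is the sequence $B_0=0,\dots,B_n=N$ of optimal choices from $0$ as $x$ increases. Its critical values are denoted by $\psi_1<\dots<\psi_n$.

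In Lemmas 3.1 to 3.3 we assume that risk restrains expansion at $\beta$.

**LEMMA 3.1:** *The itinerary of a generic point $\bar w$ is a tight chain. For every $w\in\mathcal W$, the functions $D_j(w,\cdot)$ of this chain are convex and nonincreasing. Moreover*

$$D_j(\bar w,x)=\big(\beta d_j(\bar w)-(1-\beta)G_j(x)\big)^+,\tag{3.2}$$

*and this is positive exactly when $x<\psi_j$.*

*Proof:* Choose $x_1<x_2$ at which $B_{j-1}$ and $B_j$, respectively, are the unique optimal choices from $0$ for $\bar w$. Take $w\in\mathcal W$ and demands $y_1,y_2$ with midpoint $y$.

Consider a state that leads with probability $1-\varepsilon$ to the future described by $\bar w$. With probability $\varepsilon$ it leads to a new state with demand $y$ and continuation vector $w$. Increase the risk by replacing $y$ with $y_1$ or $y_2$, with equal probabilities. The continuation vector of the first state changes by $\varepsilon\delta$, where

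$$\delta=\tfrac12V(w,y_1)+\tfrac12V(w,y_2)-V(w,y).$$

For small $\varepsilon$ the choices at $x_1,x_2$ are unaffected. So $V^0$ changes by $\beta\varepsilon\delta(B_{j-1})$ at $x_1$ and by $\beta\varepsilon\delta(B_j)$ at $x_2$, and our assumption gives $\delta(B_j)\ge\delta(B_{j-1})$. Thus $V^{B_j}(w,\cdot)-V^{B_{j-1}}(w,\cdot)$ is midpoint convex and, being continuous, convex. By (F3) it is eventually constant, so it is nonincreasing.

It follows that $D_{0B_{j-1}}(\bar w,\cdot)$ is nonincreasing. It is nonnegative and vanishes where $B_{j-1}$ is optimal from $0$, so it vanishes at all larger demands. Let $C$ be optimal from $B_{j-1}$ at $(\bar w,x_2)$. At this point

$$V^0=M_{0B_{j-1}}+M_{B_{j-1}C}+u_C\ge M_{0C}+u_C\ge V^0.$$

Hence $C=B_j$. So $B_{j-1}<B_j$ and $M_{0B_j}=M_{0B_{j-1}}+M_{B_{j-1}B_j}$, and the chain is tight.

For $x\ge\psi_j$ we have $D_j=D_{0B_j}-D_{0B_{j-1}}=0$ at $(\bar w,x)$. For $x\le\psi_j$, both $B_{j-1}$ and $B_j$ stay, by (F1) and (F2). There $D_j$ is given by (2.1), which is strictly decreasing in $x$. This proves (3.2) and the last assertion. Q.E.D.

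The itinerary may depend on the environment. The next lemma shows that its steps can only be rearranged.

**LEMMA 3.2:** *Up to order, the family $\{d_j\}$ of affine functions on $\mathcal W$ is the same for the itineraries of all generic points.*

*Proof:* Let $w$ and $\bar w$ be generic, with itineraries $(B_j)$, $(\bar B_k)$ and functions $d_j$, $\bar d_k$. We work at $w$. Summing (3.1) over $s$ and using (F3) gives

$$\beta\nabla\big(w(N)-w(A)\big)=\sum_s\sigma_A^s\nabla\chi_s\qquad(A\in P).$$

Consequently

$$\beta\nabla\bar d_k=\sum_sm_{ks}\nabla\chi_s,\qquad m_{ks}=\sigma^s_{\bar B_{k-1}}-\sigma^s_{\bar B_k}.$$

The number $m_{ks}$ is the jump of $\partial_x\bar D_k(w,\cdot)$ at $\chi_s$. It is nonnegative by Lemma 3.1. Also $\sum_km_{ks}=\sigma_0^s$, so only those $\chi_s$ that equal some $\psi_j$ contribute. For these, (3.1) reads $\sigma_0^s\nabla\chi_s=\beta\nabla d_j$. We obtain

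$$\nabla\bar d_k=\sum_j\alpha_{kj}\nabla d_j,\qquad\alpha_{kj}\ge0,\qquad\sum_k\alpha_{kj}=1.\tag{3.3}$$

In a Euclidean norm, (3.3) gives $\sum_k|\nabla\bar d_k|\le\sum_j|\nabla d_j|$. Exchanging $w$ and $\bar w$ gives the reverse inequality. None of these gradients is zero, since $D_j=d_j\circ V$ is not constant, and likewise for $\bar D_k$. Equality in the triangle inequality shows that $\nabla d_j$ is a positive multiple of $\nabla\bar d_k$ whenever $\alpha_{kj}>0$.

No two of the $\nabla d_j$ are positive multiples of each other. Indeed, all $d_j$ vanish at $w^\infty$, so the two functions $d_j$ would be proportional. The corresponding $D_j(w,\cdot)$ would then be positive on the same set, contrary to Lemma 3.1. The same holds for the $\nabla\bar d_k$.

Hence each row and each column of $\alpha$ has exactly one positive entry, and this entry is $1$. The gradients agree up to order. Since all the functions vanish at $w^\infty$, so do the functions themselves. Q.E.D.

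**LEMMA 3.3:** *There is a tight chain such that each $G_j$ is concave on $[0,\bar x(G_j)]$ and, for all $w\in\mathcal W$ and $x\ge0$,*

$$0\le d_j(w)\le-G_j(0),\qquad D_j(w,x)=\big(\beta d_j(w)-(1-\beta)G_j(x)\big)^+.\tag{3.4}$$

*Proof:* Take generic points converging to $w^0$ that all have the same itinerary, and use this chain. By (3.2) and continuity, the formula for $D_j$ holds at $w^0$, where $d_j(w^0)=-G_j(0)$. Since $D_j(w^0,\cdot)$ is convex, $G_j$ is concave on $[0,\bar x(G_j)]$.

By monotonicity and (F3),

$$D_j(w,x)\le D_j(w,0)=\beta d_j(w)-(1-\beta)G_j(0).$$

In a simple environment, the largest value $d^*$ of $d_j$ over the states therefore satisfies $d^*\le\beta d^*-(1-\beta)G_j(0)$. This proves the upper bound on $d_j$.

Fix $x$. The function $w\mapsto D_j(w,x)$ is continuous and piecewise affine, with finitely many pieces. By Lemma 3.2 and (3.2), near each generic point it has the form $(\beta d_j(w)-\kappa)^+$ with $\kappa$ constant. So on each full-dimensional piece it either vanishes or has gradient $\beta\nabla d_j$.

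As $\mathcal W$ is convex, it follows that $D_j(w,x)=f(d_j(w))$, where $f$ is continuous, nonnegative, and has slope $\beta$ wherever it is positive. Such a function is determined by its value at the right endpoint $-G_j(0)$ of its domain. That value is $D_j(w^0,x)$, and (3.4) follows. Q.E.D.

**PROPOSITION 3.1:** *Assume (H1)–(H3) and fix $\beta$. Risk restrains expansion at $\beta$ if and only if the system separates along a tight chain for which each $G_j$ is concave on $[0,\bar x(G_j)]$.*

*Proof:* Suppose that risk restrains expansion, and take the chain of Lemma 3.3. By Lemma A.2 and continuity, (3.4) holds at the continuation vectors of every environment. Since $d_j$ is affine, the bounded array $d_j(w_{it})$ solves (2.2) for $G_j$. Hence $D_j(w_{it},x)=D^{G_j}_{it}(x)$. Summing over $j$ gives separation.

Conversely, let $G$ be one of the savings $G_j$. For $0\le d\le-G(0)$, the function $(\beta d-(1-\beta)G(x))^+$ is convex and nonincreasing on $[0,\bar x(G)]$ and vanishes from $\bar x(G)$ on. It is therefore convex on $[0,\infty)$. Iterating (2.2) from zero shows that an increase in risk cannot lower $d^G_{it}$ or $E\,D^G_{it}(X^i_t)$. Because $G$ is increasing and $\tilde d^G_{it}\ge d^G_{it}$, the difference $\tilde D^G_{it}(x)-D^G_{it}(x)$ is nonincreasing in $x$. Finally, separation says that

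$$V^0(w_{it},x)=M_{0N}+(1-\beta)c_N(x)+\beta w_{it}(N)-\sum_jD^{G_j}_{it}(x).\tag{3.5}$$

So $V^0(\tilde w_{it},x)-V^0(w_{it},x)$ is nondecreasing. Q.E.D.

We can also settle the effect on costs.

**COROLLARY 3.1:** *Suppose that risk restrains expansion at $\beta$. Then no increase in risk raises the minimal expected costs $E\,V^0(w_{it},X^i_t)$ if and only if $c_N$ is concave.*

*Proof:* For sufficiency, take expectations in (3.5). The terms involving $N$ make up the expected cost of operating $N$ for ever, which does not rise. The subtracted terms do not fall. For necessity, let the first demand be so large that $N$ is installed at once, and spread only the second demand. Q.E.D.

## 4. CONDITIONS ON THE COST DATA

Separation is a statement about all environments. We now replace it by conditions that involve only $c$ and $M$.

A *history* is a chain $h=(0=A_0<\dots<A_r)$, $r\ge0$. Let $\mathcal H$ be the finite tree of histories, ordered by extension, and put

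$$G_h=c_0-c_{A_r}-\sum_sM_{A_{s-1}A_s}.$$

If $h_t$ is the history of a policy up to time $t$, its saving over never expanding is $E\sum_{t\ge0}(1-\beta)\beta^tG_{h_t}(X_t)$.

Given a tight chain, let

$$T_j=\{k:\ G_k\ge\lambda G_j\text{ on }[0,\infty)\text{ for some }\lambda>0\}.$$

Call $S\subset\{1,\dots,n\}$ *closed* if $T_j\subset S$ for every $j\in S$. If $k\notin T_j$, there is a finitely supported probability $\mu$ with

$$\int G_k\,d\mu<0<\int G_j\,d\mu.\tag{4.1}$$

Otherwise the convex hull of the curve $(G_j,G_k)$ could be separated from an open quadrant. This would give $\kappa G_k\ge\lambda G_j$ with $\kappa,\lambda\ge0$ not both zero. Both would be positive, since each function takes both signs.

**PROPOSITION 4.1:** *Under (H1)–(H3) the following are equivalent.*

(i) *Risk restrains expansion at every $\beta\in(0,1)$.*

(ii) *Risk restrains expansion along a sequence of discount factors tending to $1$.*

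(iii) *There is a tight chain whose savings $G_1,\dots,G_n$ are concave and satisfy:*

&emsp;(a) *For each closed $S$ there is a configuration $A_S$ with $G_{0A_S}=\sum_{j\in S}G_j$, where $A_\emptyset=0$. For closed sets $S\subset S'$, we have $A_S\le A_{S'}$ and $M_{0A_{S'}}=M_{0A_S}+M_{A_SA_{S'}}$.*

&emsp;(b) *There is a nondecreasing map $\theta:\mathcal H\to[0,1]^n$ with $G_h\le\sum_j\theta_j(h)G_j$ on $[0,\infty)$ for every $h$.*

*In that case it is optimal to hold $A_{S_t}$ at time $t$, where $S_t$ is the set of isolated projects installed by then under the rules (2.2). For any given record of states and demands, the configuration so held under greater risk is at every date at most the original one.*

*Proof:* **(iii) implies (i).** For any policy, write

$$\theta_j(h_t)=\int_0^1 1\{\theta_j(h_t)>s\}\,ds.$$

For each $s$, the indicator describes an installation rule for the isolated project $j$. By (b), no policy saves more than the sum of the optimal isolated savings.

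If $G_k\ge\lambda G_j$, iteration of (2.2) gives $d^{G_k}\le\lambda d^{G_j}$ and $D^{G_k}\le\lambda D^{G_j}$. So $S_t$ is closed. By (a), holding $A_{S_t}$ is feasible and attains the bound. The system separates, and Proposition 3.1 applies. Its proof shows that the critical value of each isolated project does not fall with risk. Thus $\tilde S_t\subset S_t$, which gives the final assertion.

**(i) implies (ii)** trivially.

**(ii) implies (iii).** Pass to a subsequence along which Lemma 3.3 gives the same chain. Since $\bar x(G_j)\to\infty$ as $\beta\to1$, the $G_j$ are concave on $[0,\infty)$. Below, $\beta$ belongs to this subsequence and is close to $1$.

*Step 1: condition (b).* The set $\Theta$ of nondecreasing maps $\mathcal H\to[0,1]^n$ is compact and convex. If (b) fails, then already finitely many of its inequalities, indexed by pairs $(h,x)$, have no common solution in $\Theta$. By the minimax theorem there is a finitely supported probability $\nu$ on $\mathcal H\times[0,\infty)$ with

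$$\sum_{h,x}\nu(h,x)G_h(x)>\max_{\theta\in\Theta}\sum_{h,x}\nu(h,x)\sum_j\theta_j(h)G_j(x).$$

After a small perturbation, every history has positive weight. For $\beta$ near $1$, Lemma A.3 gives an environment in which some policy saves more than the sum of the optimal isolated savings. This contradicts separation.

*Step 2: each $T_j$ occurs.* We find $w\in\mathcal W$ and $x$ such that

$$\beta d_k(w)<(1-\beta)G_k(x)\quad(k\in T_j),\qquad\beta d_k(w)>(1-\beta)G_k(x)\quad(k\notin T_j).\tag{4.2}$$

If $T_j=\{1,\dots,n\}$, take $w^\infty$ and a large $x$. Otherwise, for each $k\notin T_j$ choose $\mu_k$ as in (4.1). Let $w^k$ be the continuation vector of independent demands with law $\mu_k$. Fix $x$, independently of $\beta$, above the supports of all the $\mu_k$. Then $G_j(x)>0$, and

$$d_k(w^k)\ge-\int G_k\,d\mu_k>0,\qquad d_j(w^k)\le(1-\beta)G_j(x).$$

The first bound follows by dropping the positive part in (2.2). For the second, note that $\delta=(1-\beta)G_j(x)$ is a supersolution of (2.2):

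$$\int\big(\beta\delta-(1-\beta)G_j\big)^+d\mu_k\le\int\big(\delta-(1-\beta)G_j\big)\,d\mu_k\le\delta.$$

Let $w$ be the average of the $w^k$. The first inequality of (4.2) holds for $j$. It then holds throughout $T_j$, because $G_k\ge\lambda G_j$ implies $d_k\le\lambda d_j$. For $k\notin T_j$, the number $d_k(w)$ is bounded away from zero, so the second inequality holds for $\beta$ near $1$.

*Step 3: closed sets are represented.* Say that $A$ *represents* $S$ if $D_{AN}=\sum_{k\notin S}D_k$ on $\mathcal W\times[0,\infty)$. The configuration $0$ represents $\emptyset$. By (F3) and (H3), a set has at most one representative.

Suppose that $A$ represents $S$. We claim that some $C\ge A$ represents $S'=S\cup T_j$, with

$$M_{AN}=M_{AC}+M_{CN}.\tag{4.3}$$

Keep $x$ from Step 2. There is an open set of $w$ on which (4.2) holds and one fixed $C$ is optimal from $A$. On it, by (3.4),

$$M_{AC}+u_C(w,x)=M_{AN}+u_N(w,x)-\sum_{k\notin S'}\big(\beta d_k(w)-(1-\beta)G_k(x)\big).$$

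So the affine function $d_{CN}-\sum_{k\notin S'}d_k$ is constant on an open set, and hence on $\mathcal W$. It vanishes at $w^\infty$. Composing with $V$ shows that $C$ represents $S'$. On the same open set, $D_{AN}=D_{CN}$ and $V^A=M_{AC}+V^C$. These two equalities give (4.3).

Every closed set is a union of sets $T_j$, so it has a representative $A_S$. If $S\subset S'$ are closed, $A_{S'}$ is reached from $A_S$ by steps satisfying (4.3). With (H2), this gives $A_S\le A_{S'}$ and

$$M_{A_SN}=M_{A_SA_{S'}}+M_{A_{S'}N}.$$

The case $S=\emptyset$ shows that $M_{0A_{S'}}=M_{0N}-M_{A_{S'}N}$ for every closed $S'$. The installation costs are therefore additive as required in (a).

*Step 4: the savings.* Pass to a further subsequence along which the map $S\mapsto A_S$ is fixed. Given $x$, all configurations stay at $(w^0,x)$ when $\beta$ is near $1$, by (2.1). The identity defining representation then reads

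$$\beta H(0)+(1-\beta)H(x)=0,\qquad H=G_{A_SN}-\sum_{k\notin S}G_k.$$

Taking first $x=0$, we find $H\equiv0$. Therefore $G_{0A_S}=G_{0N}-G_{A_SN}=\sum_{j\in S}G_j$. Q.E.D.

For linear costs, the case of Venezia's proposition, the answer does not depend on $\beta$.

**COROLLARY 4.1:** *Assume (H1)–(H3) with $c_A(x)=p_A+q_Ax$, and fix any $\beta$. Let $B_0,\dots,B_n$ be the configurations that, as $x$ increases, are successively the unique minimizers of $c_A(x)+M_{0A}$. Risk restrains expansion at $\beta$ if and only if $B_0,\dots,B_n$ is a tight chain.*

*Proof:* We have $M_{0A}+u_A(w^0,x)=M_{0A}+c_A((1-\beta)x)$. So $B_0,\dots,B_n$ occur, in this order, in the itinerary of every generic point near $w^0$. If risk restrains expansion, they form a tight chain by Lemma 3.1 and (H2).

Conversely, suppose that the chain is tight. The $G_j$ are linear, with zeros $x_1<\dots<x_n$. The closed sets are the initial segments, and (a) holds with $A_{\{1,\dots,j\}}=B_j$.

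For a history $h$ ending at $A$, choose $\theta(h)=(1,\dots,1,s,0,\dots,0)$, with $s\in[0,1]$ in some position $j$, so that $\sum_k\theta_k(h)G_k$ has the same slope as $G_{0A}$. This map is nondecreasing, because that slope increases with $A$. At $x_j$ the sum equals $\max_CG_{0C}(x_j)$. It therefore dominates $G_{0A}$ everywhere, and $G_{0A}\ge G_h$ by (H2). Thus (b) holds. Q.E.D.

In particular, with linear costs, a predetermined order and additive installation costs, risk raises *all* the critical values weakly. This is the analogue of Dixit's pooling of units. If instead joint installation is always strictly cheaper, the property holds only when $n=1$.

**COROLLARY 4.2:** *Assume (H1) and (H2) with $P=\{0,\dots,K\}$. Suppose that each capacity is the unique minimizer of $c_m(x)+M_{0m}$ for some $x$. Put $g_k=c_{k-1}-c_k-M_{k-1,k}$. Risk restrains expansion at every $\beta$ if and only if*

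$$M_{0K}=\sum_kM_{k-1,k},\qquad\text{each }g_k\text{ is concave},\qquad g_k\ge\lambda_kg_{k+1}\ \text{ for some }\lambda_k>0\quad(k<K).$$

*Proof:* Under these conditions every closed set is an initial segment. Then (a) and (b) hold, with $\theta(h)$ the indicator of the projects installed by $h$.

Conversely, (a) and (b) give, for every finitely supported probability $\mu$,

$$\max_m\int G_{0m}\,d\mu=\sum_j\Big(\int G_j\,d\mu\Big)^+.\tag{4.4}$$

The maximum is attained at $A_S$ for the closed set $S=\{j:\int G_j\,d\mu>0\}$. As $\mu$ ranges over point masses, $S$ takes at most $n+1$ values. Hence $n=K$, the whole chain is tight, and $G_k=g_k$ is concave. If $k\notin T_{k+1}$, then (4.1) gives $\mu$ with $\int g_k\,d\mu<0<\int g_{k+1}\,d\mu$. No initial sum of the $\int g_j\,d\mu$ then attains the right side of (4.4), a contradiction. Q.E.D.

## 5. EXAMPLES

*A setup cost.* Let $\beta=1/2$ and $P=\{0,1,2\}$, with

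$$c_0=2x,\quad c_1=1+x,\quad c_2=2,\qquad M_{01}=2,\quad M_{12}=6,\quad M_{02}=7.$$

All three capacities lie on the lower envelope, and the chain is not tight. Let tomorrow's demand be $Y$, and let all later demands be zero. Then

$$V(w^0,y)=\big(\min\{y,\ 3+y/2,\ 9\},\ \min\{1+y/2,\ 8\},\ 2\big).$$

Today's critical values are as follows.

| Law of $Y$ | Continuation vector | Capacity at least 1 | Capacity 2 |
|---|---|---|---|
| $14$ surely | $(9,\ 8,\ 2)$ | $4$ | $5$ |
| $12$ or $16$, equally likely | $(9,\ 7.5,\ 2)$ | $3.5$ | $5.5$ |

The last critical value rises, in accordance with Venezia's proposition. The first one falls.

*Concave costs.* Let $P=\{0,1\}$, $c_0=2x$ and $c_1=1+\log(1+x)$. Both costs are concave, but the saving is strictly convex. By Proposition 3.1, at every $\beta$ some increase in risk lowers the critical value for maximal capacity. Venezia's assertion that his proposition extends to concave costs is therefore not valid for the critical values.

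*A precedence constraint.* Take two projects with no installation costs and additive savings $g_1=\log(1+x)-1$ and $g_2=x-5$. With a free order the system separates, so risk restrains expansion at every $\beta$. Now require project 1 to come first, as it would in any case under constant demand. No inequality $g_1\ge\lambda g_2$ with $\lambda>0$ holds for large $x$. By Corollary 4.2 and Proposition 4.1, the property fails for all $\beta$ close enough to $1$.

## REFERENCES

A. BENSOUSSAN and B. CHEVALIER-ROIGNANT, *Sequential Capacity Expansion Options*, Operations Research, Vol. 67, 2019, pp. 33-57.

B. BERNANKE, *Irreversibility, Uncertainty, and Cyclical Investment*, Quarterly Journal of Economics, Vol. 98, 1983, pp. 85-106.

D. BLACKWELL, *Equivalent Comparisons of Experiments*, Annals of Mathematical Statistics, Vol. 24, 1953, pp. 265-272.

A. DIXIT, *Irreversible Investment with Uncertainty and Scale Economies*, Journal of Economic Dynamics and Control, Vol. 19, 1995, pp. 327-350.

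C. GOLLIER and M. KIMBALL, *Toward a Systematic Approach to the Economic Effects of Risk: Characterizing Utility Functions*, Journal of Risk and Insurance, Vol. 85, 2018, pp. 397-430.

X. GUO and P. TOMECEK, *Connections between Singular Control and Optimal Switching*, SIAM Journal on Control and Optimization, Vol. 47, 2008, pp. 421-443.

P. KORT, P. MURTO and G. PAWLINA, *Uncertainty and Stepwise Investment*, European Journal of Operational Research, Vol. 202, 2010, pp. 196-203.

B. LIGHT, *Stochastic Comparative Statics in Markov Decision Processes*, Mathematics of Operations Research, Vol. 46, 2021, pp. 797-810.

A. MANNE, *Capacity Expansion and Probabilistic Growth*, Econometrica, Vol. 29, 1961, pp. 632-649.

R. PINDYCK, *Irreversible Investment, Capacity Choice, and the Value of the Firm*, American Economic Review, Vol. 78, 1988, pp. 969-985.

F. RIEDEL and X. SU, *On Irreversible Investment*, Finance and Stochastics, Vol. 15, 2011, pp. 607-633.

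M. ROTHSCHILD and J. STIGLITZ, *Increasing Risk: I. A Definition*, Journal of Economic Theory, Vol. 2, 1970, pp. 225-243.

I. VENEZIA, *Optimal Sequencing of Capacity Expansion Projects under Uncertainty*, RAIRO Recherche opérationnelle, Vol. 16, 1982, pp. 287-307.

## APPENDIX

**LEMMA A.1:** *Generic points are dense in $\mathcal W$.*

*Proof:* The relative interior of $\mathcal W$ is dense, so it suffices to find a generic point in any bounded open set $U\subset\mathcal W$. Choose $L$ such that $N$ is the only optimal choice from every $A$ when $w\in U$ and $x\ge L$. For each $A$ and distinct $C,C'\ge A$, consider

$$\varphi(w,x)=M_{AC}+u_C-M_{AC'}-u_{C'}=\gamma(x)+\beta\big(w(C)-w(C')\big),$$

where $\gamma$ is $C^1$. The affine function $w(C)-w(C')$ is not constant on $\mathcal W$. To see this, evaluate it at $V(w^0,x)$ for small $x$ and use (F3) and (H3).

By Sard's theorem, the critical values of $\gamma$ on $[0,L]$, together with $\gamma(0)$ and $\gamma(L)$, form a compact null set. Hence, outside a closed nowhere dense set of $w$, all the functions $\varphi(w,\cdot)$ have only simple zeros in $[0,L]$, and none at the endpoints. These zeros are finite in number and are locally $C^1$ functions of $w$.

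By shrinking the open set finitely many times, we reach a ball on which any two of these functions either coincide or never meet. Let $\chi_1<\dots<\chi_r$ be the distinct ones. Between their graphs no $\varphi$ vanishes for $x\le L$, so the optimal choices are unique and constant.

If the choice from $A$ changes from $C$ to $C'$ at $\chi_s$, the corresponding $\varphi$ crosses zero upwards at a simple zero. Thus $\sigma_A^s=\partial_x\varphi>0$. Differentiating $\varphi(w,\chi_s(w))=0$ gives (3.1). Q.E.D.

**LEMMA A.2:** *The continuation vectors of every environment lie in the closure of $\mathcal W$.*

*Proof:* The closure is convex and is mapped into itself by each $V(\cdot,x)$. It contains the mean of every integrable random vector with values in it. If the demand is set to zero after time $T$, then $w_{iT}=w^0$, and backward induction places all earlier continuation vectors in the closure. By the moment assumption, this truncation changes $w_{it}$ by $O(\beta^{T-t})$. Let $T\to\infty$. Q.E.D.

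**LEMMA A.3:** *Let $\nu$ be a finitely supported probability on $\mathcal H\times[0,\infty)$ that gives positive weight to every history. For $\beta$ near $1$ there is a simple environment, with a specified initial state, in which some policy has expected saving $\sum\nu(h,x)G_h(x)$, while an isolated project with saving function $G$ saves at most*

$$\max_\theta\sum_{h,x}\nu(h,x)\theta(h)G(x)+C(1-\beta).$$

*The maximum is over nondecreasing maps $\theta:\mathcal H\to[0,1]$, and $C$ depends only on $G$ and $\nu$.*

*Proof:* Let $\nu(h)$ be the weight of $h$, and let $\rho(h)$ be the total weight of $h$ and its extensions. Take $\mathcal H$ as the set of economic states, starting at the root. From $h$, the chain moves to each one-step extension $h'$ with probability

$$\pi_{hh'}=\frac{(1-\beta)\rho(h')}{\beta\,\nu(h)},$$

and otherwise remains at $h$. For $\beta$ near $1$ these are valid probabilities. In state $h$ the demand has law $\nu(\cdot\mid h)$.

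Substitution shows that the marginal of $\nu$ on $\mathcal H$ solves $\nu=(1-\beta)\delta_{\rm root}+\beta\nu\pi$. Hence $\sum_t(1-\beta)\beta^t\Pr(h_t=h)=\nu(h)$. The policy that holds the last configuration of the current state $h_t$ therefore saves $\sum\nu(h,x)G_h(x)$.

Let $\bar G(h)$ be the mean of $G$ in state $h$, and let $\tau$ be any installation time of the isolated project. In

$$E\sum_{t\ge\tau}(1-\beta)\beta^t\big(G(X_t)-\bar G(h_t)\big),$$

the terms with $t>\tau$ have mean zero, because the event $\{\tau<t\}$ is determined before $X_t$ is drawn. The term $t=\tau$ is at most $C(1-\beta)$, where $C$ is twice the maximum of $|G|$ over the possible demands.

It remains to bound the stopping problem with rewards $\bar G(h_t)$. This is a discounted problem for a finite Markov chain, so it is optimal to stop at the first entrance into some set of states. The chain moves along the tree one step at a time. The project is therefore in place at time $t$ exactly when $h_t$ belongs to that set or extends one of its members. The indicator $\theta$ of this condition is nondecreasing, and the resulting saving is $\sum_h\nu(h)\theta(h)\bar G(h)$. Q.E.D.
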